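# When Does Task Similarity Help in Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for multi-task contextual bandits depends on a task similarity matrix, and it is known to improve when a similarity shared by all pairs of tasks is raised. We ask which other changes of the matrix are guaranteed to improve it. For Gaussian task kernels, moving the tasks closer together helps at every bandwidth if and only if the move is an affine contraction. Other contractions can multiply the information gain by a third of the number of arms $N$. At a fixed bandwidth the question is undecidable. Given two Gaussian similarity matrices, the first larger in every off-diagonal entry, no algorithm can tell whether the first is never worse than the second or is sometimes worse by a prescribed factor $N^{o(1)}$. In a Bayesian model with known reward offsets, the same impossibility holds for the regret of optimal policies.

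## 1 Introduction

In a contextual bandit, an agent sees a context for each of $N$ arms, pulls one arm and observes its reward. Deshmukh, Dogan and Scott (2017) treat each arm as a task. Their algorithm, KMTL-UCB, shares data between arms through the product of a context kernel and an $N\times N$ task similarity matrix $K_Z$. For a variant of this algorithm they prove a regret bound $\tilde O(\sqrt{T\log g})$, where $g=\det(I+\tilde K/\lambda)$ and $\tilde K$ is the product kernel matrix of the pulled arms and their contexts.

Their Theorem 3 explains why similarity is useful. If every pair of distinct tasks has the same similarity $\mu\in[0,1]$, then $g$ is nonincreasing in $\mu$, whatever the contexts are. The matrices in their experiments, however, are Gaussian kernel matrices of arm descriptors, and these have unequal entries. It is natural to ask what "more similar" must mean for the theorem to cover them. Problem 1 states the question.

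> **Problem 1: Comparing Task Similarities**
>
> **Input:** two task similarity matrices $A$ and $B$ on the same arms.
>
> **Decide:** whether $g$ is at most as large under $A$ as under $B$, for every context kernel and every sequence of arms and contexts.

For two arms it suffices to compare $|A_{12}|$ with $|B_{12}|$. For more arms one might expect an eigenvalue test or a semidefinite program.

We make three contributions. First, an eigenvalue test does settle the problem for Gaussian task kernels if the comparison must hold at all bandwidths. Second, and this is the main result, no test of any kind settles it at a single bandwidth, even approximately. Third, we carry this conclusion from the regret bound over to optimal Bayesian regret.

Section 2 reviews earlier work and Section 3 defines the comparison. The theorems appear in Section 4, followed by examples in Section 5 and open problems in Section 6. Their proofs are in the appendix.

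## 2 Related Work

The quantity $\log g$ is, up to a factor of two, the information gain of a Gaussian process. For product kernels it has been bounded through the rank of the task matrix (Krause and Ong, 2011; Deshmukh et al., 2017) and along a one-parameter family of task matrices (Sessa et al., 2023). Wu and Amini (2026) give spectral regret bounds for tasks on a graph, and Ashton and Sollich (2012) approximate multi-task learning curves. To our knowledge, the pairs of matrices that are ordered for all contexts have not been studied.

The closest precedent comes from quantum information. Jozsa and Schlienz (2000) showed that raising all overlaps in a Gram matrix can raise its von Neumann entropy. They also showed that entrywise multiplication by a correlation matrix cannot lower that entropy. Section 5.2 and Lemma 1(b) are analogues of these facts for determinants.

Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al. (2020), in the form given by Bowen, Chapman and Vidick (2025). Reductions from it commonly round approximate measurements to exact ones (Kim et al., 2018; Mančinska et al., 2025), and ours does too. Other dimension-free matrix inequalities are known to be undecidable (Acevedo et al., 2023; Mehta et al., 2023). In those results the input is an arbitrary polynomial. Here the inequality has a fixed form, and only the similarities can be chosen.

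## 3 Task Dominance

A *task matrix* is a real positive semidefinite (PSD) $N\times N$ matrix with unit diagonal, where $N\ge2$. A *history* $h$ is a finite sequence of rounds $(a_t,x_t)$ with $a_t\in[N]$ and $x_t\in\mathbb R^d$, for any $d$. Write $A_h=[A_{a_sa_t}]_{s,t}$ and $K_h=[\langle x_s,x_t\rangle]_{s,t}$. With $\odot$ the Hadamard product, the information gain is

$$\gamma_A(h)=\log\det(I+A_h\odot K_h).$$

Every PSD matrix occurs as $K_h$, so this covers every context kernel and every $\lambda$. When $\lambda$ and the norm bound on the reward function are fixed, the bound of Deshmukh et al. depends on $A$ only through $\gamma_A(h)=\log g$.

### 3.1 Dominance Ratio

**Definition 1.** $A$ *dominates* $B$ if $\gamma_A(h)\le\gamma_B(h)$ for every history $h$. The *dominance ratio* is
$$\kappa(A,B)=\sup_{h:\,K_h\ne0}\ \frac{\gamma_A(h)}{\gamma_B(h)}.$$

**Lemma 1.**

- (a) $1\le\kappa(A,B)\le N$, and $\kappa(A,B)=1$ exactly when $A$ dominates $B$.
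- (b) If $B=A\odot C$ for a task matrix $C$, then $A$ dominates $B$.
- (c) If $A$ dominates $B$, then $|A_{ij}|\ge|B_{ij}|$ for all $i,j$.
- (d) If $A$ dominates $B$, then each Kronecker power $A^{\otimes r}$ dominates $B^{\otimes r}$.

Part (b) contains Theorem 3 of Deshmukh et al., without their assumption that all arms are pulled equally often. For common similarities $0\le\mu_1<\mu_2$, take $C$ with off-diagonal entries $\mu_1/\mu_2$.

### 3.2 Gaussian Task Kernels

Given arm descriptors $z=(z_1,\dots,z_N)$ in a Hilbert space and an inverse bandwidth $s>0$, let
$$G_s(z)=\big[\exp(-s\|z_i-z_j\|^2)\big]_{i,j}.$$
We call such task matrices *Gaussian*. The estimated similarities of Deshmukh et al. have this form, with kernel mean embeddings as descriptors.

## 4 Theoretical Analysis

### 4.1 Analysis of Dominance

We begin with comparisons that do not depend on the bandwidth.

**Theorem 1.** For two families of descriptors $z$ and $z'$, the following are equivalent.

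- (a) $G_s(z)$ dominates $G_s(z')$ for every $s>0$.
- (b) $G_s(z)$ dominates $G_s(z')$ along some sequence $s\to0$.
- (c) Some $1$-Lipschitz affine map sends $z_i'$ to $z_i$ for every $i$.

Condition (c) holds exactly when $[\|z_i-z_j\|^2-\|z_i'-z_j'\|^2]_{i,j}$ is PSD on the vectors with zero sum. It can therefore be checked by one eigenvalue computation. Fixing the bandwidth changes the problem completely.

**Theorem 2.** Let $\rho:\mathbb N\to\mathbb N$ be computable, with $\rho\ge1$ and $\rho(N)=N^{o(1)}$. There is an algorithm that maps each Turing machine $\mathcal M$ to an integer $N$ and two rational, positive definite, Gaussian $N\times N$ task matrices $A,B$ with
$$A_{ij}>B_{ij}>0\quad\text{for all } i\ne j,$$
such that:

- if $\mathcal M$ does not halt, then $A$ dominates $B$;
- if $\mathcal M$ halts, then $\kappa(A,B)>\rho(N)$.

Thus Problem 1 is undecidable, and no algorithm approximates $\kappa$ within a constant or polylogarithmic factor.

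A failure of dominance always has a witness with rational contexts, by continuity. So Problem 1 is complete for the co-recursively enumerable sets. It follows that every sound system of checkable certificates, such as the factorization in Lemma 1(b) or a sum-of-squares hierarchy, misses some dominating pair.

The proof expands $\gamma_B-\gamma_A$ in traces of products of projections, one projection per arm. The obstacle is the unit diagonal. It removes every term that involves a single arm, so the usual penalties $\|P_i-P_j\|^2$ cannot be expressed. We work instead with triples of projections whose pairwise products all agree. Their common product is a projection, and its trace can be expressed. A geometric arrangement of the descriptors isolates the terms we need, and Kronecker powers then enlarge the gap.

### 4.2 Interpretation as Optimal Regret

Theorem 2 compares upper bounds. We now give a model in which it also compares the best achievable regrets.

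An *environment* consists of nonempty compact sets $\mathcal X_1,\dots,\mathcal X_N$ in the unit ball of some $\mathbb R^d$, each closed under multiplication by scalars in $[0,1]$. The unknown function $f$ is a centered Gaussian process with
$$\mathbb E f(a,x)f(b,x')=A_{ab}\langle x,x'\rangle .$$
In round $t$, an adversary who sees past actions and rewards presents a context $x_{a,t}\in\mathcal X_a$ and an offset $u_{a,t}\in\mathbb R$ for each arm. The offset is a known part of the reward, such as a price. Arm $a$ has mean reward $u_{a,t}+f(a,x_{a,t})$, and the noise is independent standard Gaussian.

Regret is measured against the largest mean reward in each round. Let $R_T^*(A)$ be the infimum over policies of the supremum over adversaries of the expected regret. Let $\Gamma_T(A)$ be the maximum of $\gamma_A(h)$ over histories of length $T$ with $x_t\in\mathcal X_{a_t}$.

**Theorem 3.** In every environment and for every $T$,
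$$\sqrt{\frac{T\,\Gamma_T(A)}{8\pi}}\ \le\ R_T^*(A)\ \le\ \sqrt{12\,T\,\Gamma_T(A)\log N}.$$
Moreover, taking the supremum over all horizons and all environments with a nonzero context,
$$\frac{\sqrt{\kappa(A,B)}}{18\sqrt{\log N}}\ \le\ \sup\frac{R_T^*(A)}{R_T^*(B)}\ \le\ 18\sqrt{\kappa(A,B)\log N}.$$

Applying Theorem 2 to the function $324\,\rho(N)^2\lceil\log_2 2N\rceil$ gives the following.

**Corollary 1.** Let $\rho$ be as in Theorem 2, with $\rho(N)\ge18\sqrt{\log N}$. Given rational Gaussian task matrices with $A_{ij}>B_{ij}$ for $i\ne j$, no algorithm distinguishes between these two cases:

- $R_T^*(A)\le18\sqrt{\log N}\,R_T^*(B)$ in every environment and at every horizon;
- $R_T^*(A)>\rho(N)\,R_T^*(B)$ in some environment at some horizon.

### 4.3 Comparison with Known Regret Bounds

The upper bound in Theorem 3 is the posterior sampling argument of Russo and Van Roy (2014), in the sharper form of Takeno et al. (2024). Ma and Scarlett (2026) prove a general frequentist lower bound of order $\sqrt{T\Gamma_T/\log T}$ on a fixed domain, and show that the logarithm cannot be removed there.

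Corollary 1 cannot afford a loss that grows with $T$, because the witnessing horizon has no computable bound. We avoid such a loss by shrinking contexts. Li, Wang and Zhou (2019) used contexts of varying length for a similar purpose in linear bandits.

## 5 Examples

### 5.1 Affine Contractions

Widening the bandwidth, lengthening one lengthscale, deleting descriptor coordinates and projecting onto principal components all act as affine contractions. By Theorem 1, none of them can increase the information gain on any history.

### 5.2 A Harmful Contraction

Let $z_i'=i\in\mathbb R$ and $z_i=e_i/2\in\mathbb R^N$. Every squared distance falls from at least $1$ to $1/2$, so $A=G_s(z)$ exceeds $B=G_s(z')$ in every off-diagonal entry. Pull each arm once with the scalar context $1/s$, and let $s\to0$ with $N$ fixed.

The matrix $A$ has one eigenvalue of at least $1$, and $N-1$ eigenvalues equal to $1-e^{-s/2}$. Hence $\gamma_A\ge(N+1)\log(1/s)-O(1)$.

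On the other hand, $B_{ij}=e^{-si^2}e^{-sj^2}(1+2sij)+O(s^2)$. So the eigenvalues of $B$ are $O(1)$, $O(s)$ and then $O(s^2)$, which gives $\gamma_B\le3\log(1/s)+O(1)$.

Thus $\kappa(A,B)>N/3$ for small $s$, within a factor of three of the maximum in Lemma 1(a). By Theorem 3, making every pair of tasks more similar can multiply the optimal regret by $\Omega(\sqrt{N/\log N})$.

## 6 Conclusions and future work

The principle that similar tasks reduce the regret bound extends to affine contractions of the descriptors. These are the only changes that are safe at every bandwidth. At a fixed bandwidth, the safe changes cannot be recognized by any algorithm.

Our hard instances have very many arms, and we do not know whether dominance is decidable for each fixed $N$. The approximability of $\kappa$ between the factors $N^{o(1)}$ and $N$ is also open. Finally, Corollary 1 concerns a Gaussian prior with known offsets. For reward functions in a norm ball, our results compare the regret bounds but not the minimax regrets.

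## Appendix A. Basic Properties of Dominance

We use the following classical facts.

**Lemma 2** (Horn and Johnson, 2012; Schoenberg, 1938).

- (Schur) Hadamard products of PSD matrices are PSD.
- (Oppenheim) If $L$ and $C$ are PSD and $C$ has unit diagonal, then $\det(C\odot L)\ge\det L$.
- (Fischer) The determinant of a PSD block matrix is at most the product of the determinants of its diagonal blocks.
- (Schoenberg) A symmetric matrix $D$ with zero diagonal is a matrix of squared Euclidean distances if and only if $y^\top Dy\le0$ for all $y\perp\mathbf 1$. In that case $[e^{-sD_{ij}}]$ is PSD for every $s>0$.

### A.1 Proof of Lemma 1

(a) Let $\gamma_i$ be the gain of the rounds of arm $i$ alone. It does not depend on the task matrix, so one-arm histories give $\kappa\ge1$. Fischer's inequality gives $\gamma_A(h)\le\sum_i\gamma_i$. Deleting rounds cannot increase the gain, by eigenvalue interlacing, so $\gamma_B(h)\ge\max_i\gamma_i$.

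(b) We have $I+B_h\odot K_h=C_h\odot(I+A_h\odot K_h)$. Apply Oppenheim's inequality.

(c) Pulling arms $i\ne j$ once each with context $1$ gives $\gamma_A=\log(4-A_{ij}^2)$.

(d) For any history, $(A^{\otimes r})_h$ is a Hadamard product of $r$ matrices, one for each coordinate of the arm. Replace $A$ by $B$ in one factor at a time. The product of the other factors with $K_h$ is PSD, so it is a context Gram matrix. By dominance, no replacement decreases the gain. ∎

### A.2 Proof of Theorem 1

Let $D$ and $D'$ be the squared distance matrices of $z$ and $z'$. For $y\perp\mathbf 1$ we have $y^\top Dy=-2\|\sum_i y_iz_i\|^2$, and likewise for $D'$. Condition (c) says that $\sum y_iz_i'\mapsto\sum y_iz_i$ is a well-defined linear contraction for such $y$. It is therefore equivalent to
$$y^\top(D'-D)y\le0\quad\text{for all }y\perp\mathbf 1.\tag{1}$$

If (1) holds, then $C=[e^{-s(D'_{ij}-D_{ij})}]$ is a task matrix and $G_s(z')=G_s(z)\odot C$. So (c) implies (a), which implies (b).

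Assume (b). Let $W$ be PSD with kernel spanned by $\mathbf 1$. Pull each arm once with context Gram matrix $tW$, and let $t\to\infty$. This gives
$$\det(G_s(z)\odot W)\le\det(G_s(z')\odot W).$$
The adjugate of $W$ is $\omega\mathbf 1\mathbf 1^\top$ with $\omega>0$, so
$$\det(G_s(z)\odot W)=-s\,\omega\sum_{i,j}D_{ij}W_{ij}+O(s^2).$$
Letting $s\to0$ yields $\sum_{i,j}(D'_{ij}-D_{ij})W_{ij}\le0$. Take $W=yy^\top+\eta(I-\mathbf 1\mathbf 1^\top/N)$ and let $\eta\to0$ to obtain (1). ∎

## Appendix B. Undecidability of Dominance

Throughout, projections are orthogonal and $\|\cdot\|$ is the Frobenius norm.

A *game* has questions $[q]$, answers $[k]$, a distribution $\pi$ on pairs of questions, and a set of losing pairs in $\mathcal V\times\mathcal V$, where $\mathcal V=[q]\times[k]$. A *strategy* is a family of projections $(G_v)_{v\in\mathcal V}$ on some $\mathbb C^m$ with $\sum_\alpha G_{x\alpha}=I$ for each question $x$. Its *loss* is
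$$\frac1m\sum_{x,y}\pi(x,y)\sum_{\alpha,\beta:\ ((x,\alpha),(y,\beta))\text{ losing}}\operatorname{tr}(G_{x\alpha}G_{y\beta}).$$

**Lemma 3** (Ji et al., 2020; Bowen et al., 2025, Theorem 1.1). There is an algorithm that maps each Turing machine $\mathcal M$ to a game with the following property. If $\mathcal M$ halts, some strategy has loss $0$. Otherwise every strategy has loss at least $1/2$.

A strategy of loss $0$ can be made real by viewing $\mathbb C^m$ as $\mathbb R^{2m}$.

Fix the game of $\mathcal M$. Let $\mathcal L$ consist of the losing pairs whose questions have $\pi(x,y)>0$, together with all pairs $((x,\alpha),(x,\beta))$ with $\alpha\ne\beta$. If $\mathcal M$ does not halt, then any projections on $\mathbb R^m$ that are mutually orthogonal within each question satisfy
$$\sum_v\operatorname{tr}G_v\le\big(q-\tfrac12\big)m+\sum_{(u,v)\in\mathcal L}\operatorname{tr}(G_uG_v).\tag{2}$$
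To see this, form a strategy by adding the projection $Y_x=I-\sum_\alpha G_{x\alpha}$ to $G_{x1}$. For a pair of questions $(x,y)$, no term $\operatorname{tr}(G_{x\alpha}G_{y\beta})$ decreases. Their total increase is
$$\operatorname{tr}(Y_x+Y_y-Y_xY_y)\le\sum_{x'}\operatorname{tr}Y_{x'}=qm-\sum_v\operatorname{tr}G_v .$$
The loss is at least $1/2$, and (2) follows.

### B.1 A Trace Inequality without Linear Terms

We use $n=2qk+2$ arms: two *hubs* $0$ and $1$, and two *twins* $v,v'$ for each $v\in\mathcal V$. Give each arm $i$ a real projection $P_i$, all on the same finite-dimensional space. Put
$$p_{i_1\dots i_\nu}=\operatorname{tr}(P_{i_1}\cdots P_{i_\nu}),\qquad \Sigma=\sum_{i<j}p_{ij}.$$
Then $p_{ij}=\|P_iP_j\|^2$, and $p_{ijl}$ is symmetric in its three indices. If cyclically consecutive indices differ, Cauchy–Schwarz gives
$$|p_{i_1\dots i_\nu}|\le\|P_{i_1}P_{i_2}\|\,\|P_{i_2}P_{i_3}\|\le\Sigma,\tag{3}$$
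where $i_3=i_1$ when $\nu=2$.

For three distinct arms define $S_{ijl}=p_{ij}+p_{jl}+p_{il}-3p_{ijl}$. Expanding the squares shows that
$$2S_{ijl}=\|(P_i-P_j)P_l\|^2+\|(P_j-P_l)P_i\|^2+\|(P_l-P_i)P_j\|^2.\tag{4}$$
Our penalty is the following sum of nonnegative terms:
$$\Pi=\sum_{v\in\mathcal V}\ \sum_{o\in\{0,1\}}S_{vv'o}+\sum_{(u,v)\in\mathcal L}p_{u'v}.$$

**Lemma 4.** There is an integer $C_0$, computable from $q$ and $k$, with the following property. If $\mathcal M$ does not halt, then all families $(P_i)$, in all dimensions, satisfy
$$\sum_vp_{vv'}\le\big(q-\tfrac14\big)p_{01}+C_0\sqrt{\Pi\Sigma}.$$

*Proof.* The letter $C$ denotes constants computable from $q$ and $k$. Write $X\approx Y$ if $\|X-Y\|\le C\sqrt\Pi$. This relation is preserved by sums, by transposition, and by multiplication with matrices of operator norm at most $C$. By (3), $\Pi\le C\Sigma$.

*Step 1: approximate projections.* Fix $v$ and a hub $o$, and consider the six ordered products of two of $P_v,P_{v'},P_o$. By (4), two products with the same right factor are $\approx$. By transposition, so are two with the same left factor. These relations connect all six products. With $E_v=P_vP_{v'}$ we obtain
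$$E_v^\top\approx E_v,\qquad E_v^2=P_v(P_{v'}P_v)P_{v'}\approx E_v,\qquad P_oE_v=(P_oP_v)P_{v'}\approx E_v .$$
For $(u,v)\in\mathcal L$ we also have $E_uE_v=P_u(P_{u'}P_v)P_{v'}\approx0$.

*Step 2: a common subspace.* The matrix $H=P_0P_1P_0$ satisfies $0\preceq H\preceq I$, $\operatorname{tr}H=p_{01}$ and $HE_v\approx E_v$. Let $\theta=(q-\frac12)/(q-\frac14)$. Let $Q$ project onto the eigenvectors of $H$ with eigenvalue at least $\theta$, and let $m$ be its rank. Then $\theta m\le p_{01}$, that is,
$$\big(q-\tfrac12\big)m\le\big(q-\tfrac14\big)p_{01}.\tag{5}$$
Since $(1-\theta)\|(I-Q)E_v\|\le\|(I-H)E_v\|$, we have $QE_v\approx E_v$. Hence the symmetric matrix $\tilde E_v=\frac12Q(E_v+E_v^\top)Q$ satisfies $\tilde E_v\approx E_v$.

*Step 3: rounding.* For a question $x$ let $Z=\sum_{\alpha=1}^k\alpha\tilde E_{x\alpha}$. By Step 1, $Z^j\approx\sum_\alpha\alpha^jE_{x\alpha}$ for $1\le j\le k+1$. So each fixed polynomial $\psi$ of degree at most $k+1$ with $\psi(0)=0$ satisfies
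$$\psi(Z)\approx\sum_\alpha\psi(\alpha)E_{x\alpha}.\tag{6}$$
For $\psi(t)=\prod_{\alpha=0}^k(t-\alpha)$ this gives $\psi(Z)\approx0$. Moreover $|\psi(t)|\ge2^{-k}\operatorname{dist}(t,\{0,\dots,k\})$. Rounding each eigenvalue of $Z$ to the nearest point of $\{0,\dots,k\}$ therefore gives a matrix $\hat Z\approx Z$.

For $\alpha\in[k]$, let $\psi_\alpha$ be the Lagrange polynomial equal to $1$ at $\alpha$ and to $0$ on the rest of $\{0,\dots,k\}$. Put $G_{x\alpha}=\psi_\alpha(\hat Z)$. These are mutually orthogonal projections onto subspaces of the range of $Q$. By (6), $G_{x\alpha}\approx\psi_\alpha(Z)\approx E_{x\alpha}$.

*Step 4: counting.* Since $\|E_v\|^2=p_{vv'}\le\Sigma$,
$$p_{vv'}\le\|G_v\|^2+2\|E_v\|\,\|E_v-G_v\|\le\operatorname{tr}G_v+C\sqrt{\Pi\Sigma}.$$
For $(u,v)\in\mathcal L$ we have $G_uG_v\approx0$, so $\operatorname{tr}(G_uG_v)=\|G_uG_v\|^2\le C\sqrt{\Pi\Sigma}$. Now apply (2) on the range of $Q$, and then (5). ∎

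Set $\delta=1/(8n^2)$ and $\Lambda=\max\{1,C_0^2/(4\delta)\}$, and define
$$F=\big(q-\tfrac14\big)p_{01}-\sum_vp_{vv'}+\Lambda\Pi+2\delta\Sigma .$$
Collecting terms,
$$F=\sum_{i<j}c_{ij}p_{ij}-3\Lambda\sum_{v,o}p_{vv'o}.\tag{7}$$
The coefficients $c_{ij}=c_{ji}$ are computable positive rationals: $c_{vv'}\ge2\Lambda-1$, and all others are at least $2\delta$.

**Lemma 5.** If $\mathcal M$ does not halt, then $F\ge\delta\Sigma$ for every family $(P_i)$. If $\mathcal M$ halts, then some family on some $\mathbb R^m$, $m\ge1$, has $F+\delta\Sigma\le-m/16$.

*Proof.* The first claim follows from Lemma 4 and $C_0\sqrt{\Pi\Sigma}\le\Lambda\Pi+\delta\Sigma$.

For the second, take a real strategy of loss $0$ on $\mathbb R^m$. Put $P_v=P_{v'}=G_v$ and $P_0=P_1=I$. Then $\Pi=0$, $p_{01}=m$, $\sum_vp_{vv'}=qm$ and $\Sigma\le n^2m/2$. Hence $F+\delta\Sigma\le-m/4+3m/16$. ∎

### B.2 From Traces to Task Matrices

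Given matrices $U_1,\dots,U_n$ with orthonormal columns in a common space, put
$$P_i=U_iU_i^\top,\qquad M_A=[A_{ij}U_i^\top U_j]_{i,j}.$$
We allow $U_i$ to have no columns, in which case $P_i=0$.

**Lemma 6.** For every history $h$ on $n$ arms there are such $U_i$ with
$$\gamma_B(h)-\gamma_A(h)=\log\det M_B-\log\det M_A$$
for all task matrices $A,B$.

*Proof.* Sort the rounds by arm. Write the positive definite matrix $I+K_h$ in blocks as $[W_i^\top W_j]$, and put $U_i=W_i(W_i^\top W_i)^{-1/2}$. Since $A$ has unit diagonal, $I+A_h\odot K_h=[A_{ij}W_i^\top W_j]$. Its determinant is $\det M_A\cdot\prod_i\det(W_i^\top W_i)$, and the product does not depend on $A$. ∎

**Lemma 7.** One can compute a rational $\varepsilon\in(0,1)$ and rational Gaussian $n\times n$ task matrices $A,B$, with $A_{ij}>B_{ij}>0$ for $i\ne j$, such that the following holds. For all $(U_i)$, the eigenvalues of $M_A$ and $M_B$ lie in $[\frac12,\frac32]$, and
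$$\big|\log\det M_B-\log\det M_A-2\varepsilon^9F\big|\le2\varepsilon^9\delta\Sigma .$$

*Proof. Construction.* Take orthonormal vectors $f_0,f_1$ and $f_v,e_v$ for $v\in\mathcal V$. Define
$$\zeta_o=f_o/\sqrt2,\qquad\zeta_v=f_v/\sqrt2+e_v,\qquad\zeta_{v'}=f_v/\sqrt2-e_v .$$
The squared distances $\ell_{ij}=\|\zeta_i-\zeta_j\|^2$ are:

| pair | two hubs | hub and non-hub | non-hubs that are not twins | twins |
|---|---|---|---|---|
| $\ell_{ij}$ | 1 | 2 | 3 | 4 |

Let $w_{ij}=c_{ij}/(3\Lambda)$ for twins, and $w_{ij}=1$ for all other pairs. For $i\ne j$ put
$$B_{ij}=w_{ij}\,\varepsilon^{\ell_{ij}},\qquad\Delta_{ij}=\frac{c_{ij}}{w_{ij}}\,\varepsilon^{9-\ell_{ij}},\qquad A_{ij}=B_{ij}+\Delta_{ij}.$$
Let $C_1\ge1$ bound all $w_{ij}$ and $c_{ij}/w_{ij}$, and require $\varepsilon\le1/(4nC_1)$. The off-diagonal row sums of $A$ and $B$ are then at most $1/2$, so both matrices are positive definite. The blocks $U_i^\top U_j$ have operator norm at most $1$, so $M_A-I$ and $M_B-I$ have operator norm at most $1/2$.

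*The matrices are Gaussian.* The Gram matrix of the $\zeta_i$ has eigenvalues $\frac12$, $1$ and $2$. So for $y\perp\mathbf 1$,
$$\sum_{i,j}y_iy_j\ell_{ij}=-2\Big\|\sum_iy_i\zeta_i\Big\|^2\le-\|y\|^2 .$$
Both $-\log A_{ij}$ and $-\log B_{ij}$ differ from $\ell_{ij}\log(1/\varepsilon)$ by at most a computable constant $C_2$ that does not depend on $\varepsilon$. Require $\log(1/\varepsilon)\ge nC_2$. By Schoenberg's criterion, $[-\log A_{ij}]$ and $[-\log B_{ij}]$ are then squared distance matrices.

*Expansion.* The power series of the logarithm gives
$$\log\det M_B-\log\det M_A=\sum_{\nu\ge2}\frac{(-1)^\nu}{\nu}\sum_{i_1,\dots,i_\nu}\Big(\prod_{t=1}^\nu A_{i_ti_{t+1}}-\prod_{t=1}^\nu B_{i_ti_{t+1}}\Big)p_{i_1\dots i_\nu},$$
where $i_{\nu+1}=i_1$ and consecutive indices differ. Substitute $A=B+\Delta$ and expand. Every surviving monomial contains a factor $\Delta$. Each such factor has degree at least $5$ in $\varepsilon$, so monomials with two of them have degree at least $10$.

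A monomial with a single factor $\Delta_{ij}$ has degree $9-\ell_{ij}+L$. Here $L$ is the total $\ell$-length of the rest of the walk, which runs from $j$ to $i$. If that part has one step, the degree is $9$. Suppose it has at least two steps. Every step has length at least $1$, and every step touching a non-hub has length at least $2$. Therefore:

- if $i$ and $j$ are both hubs, then $L\ge2=\ell_{ij}+1$;
- if exactly one is a hub, then $L\ge3=\ell_{ij}+1$;
- if neither is a hub, then $L\ge4$, with equality only for two steps through a hub.

So every monomial has degree at least $10$, except for $\Delta_{ij}B_{ji}$ and $\Delta_{vv'}B_{v'o}B_{ov}$, which have degree $9$.

The first kind occurs four times per unordered pair, with weight $1/2$, and contributes $2\varepsilon^9c_{ij}p_{ij}$. The second kind occurs six times per triangle, with weight $-1/3$, and contributes $-6\Lambda\varepsilon^9p_{vv'o}$. By (7), these contributions sum to $2\varepsilon^9F$.

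There are at most $(2n)^\nu$ other monomials of length $\nu$, each at most $C_1^\nu\varepsilon^{\max(10,\nu)}$. By (3), their total contribution is at most
$$\Sigma\cdot\sum_{\nu\ge2}(2nC_1)^\nu\varepsilon^{\max(10,\nu)}\le3(2nC_1\varepsilon)^{10}\,\Sigma$$
in absolute value. It remains to require $3(2nC_1)^{10}\varepsilon\le2\delta$. ∎

### B.3 Proof of Theorem 2

Take $A,B,\varepsilon$ from Lemma 7 and put $\tau=\varepsilon^9/(16n)$. Search for an integer $r\ge\tau^{-2}$ with $(1+\tau^2/2)^r>\rho(n^r)$. One exists because $\rho(n^r)=e^{o(r)}$. Output $N=n^r$ and the matrices $A^{\otimes r}$ and $B^{\otimes r}$.

These matrices are rational, positive definite and strictly ordered off the diagonal. They are Gaussian, with concatenated descriptors.

*Suppose $\mathcal M$ does not halt.* Lemmas 5–7 give
$$\gamma_B(h)-\gamma_A(h)\ge2\varepsilon^9(F-\delta\Sigma)\ge0$$
for every $h$. By Lemma 1(d), $A^{\otimes r}$ dominates $B^{\otimes r}$.

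*Suppose $\mathcal M$ halts.* Take the projections on $\mathbb R^m$ from Lemma 5 and write $P_i=U_iU_i^\top$. The matrix $M=[U_i^\top U_j]$ is PSD, of order $T_0\le nm$. By Lemma 7,
$$\log\det M_A-\log\det M_B\ge\varepsilon^9m/8\ge2\tau T_0 .$$
Let $Y_A$ and $Y_B$ be the logarithms of uniformly random eigenvalues of $M_A$ and $M_B$. They lie in $[-1,1]$, and $\mathbb EY_A-\mathbb EY_B\ge2\tau$. Let $b$ be the midpoint of the two means.

Each index in $[T_0]$ belongs to an arm, so each index in $[T_0]^r$ determines an arm in $[n]^r$. Let $h$ be the history with these rounds and with context Gram matrix $e^{-rb}M^{\otimes r}$. Then $(A^{\otimes r})_h\odot K_h=e^{-rb}M_A^{\otimes r}$, and likewise for $B$.

Let $X_A$ be a sum of $r$ independent copies of $Y_A-b$, and define $X_B$ in the same way. Then
$$T_0^{-r}\gamma_{A^{\otimes r}}(h)=\mathbb E\log(1+e^{X_A})\ge\mathbb EX_A\ge r\tau .$$
For $t\ge0$ we have $\log(1+t)\le t^\tau/\tau$. Together with Hoeffding's lemma this gives
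$$T_0^{-r}\gamma_{B^{\otimes r}}(h)\le\tau^{-1}\mathbb Ee^{\tau X_B}\le\tau^{-1}e^{-r\tau^2+r\tau^2/2}.$$
Hence $\kappa(A^{\otimes r},B^{\otimes r})\ge r\tau^2e^{r\tau^2/2}>\rho(N)$. ∎

## Appendix C. Regret Analysis

Choose unit vectors $\xi_a$ with Gram matrix $A$, and put $\phi(a,x)=\xi_a\otimes x$. Then $f=\langle\theta,\phi(\cdot)\rangle$ for a standard Gaussian vector $\theta$.

After $t$ rounds the posterior of $\theta$ is Gaussian with covariance $V_t^{-1}$, where $V_t=I+\sum_{s\le t}\phi_s\phi_s^\top$ and $\phi_s$ is the feature of round $s$. With $\sigma_t^2=\phi_t^\top V_{t-1}^{-1}\phi_t$,
$$\gamma_A(h)=\log\det V_T=\sum_{t\le T}\log(1+\sigma_t^2).\tag{8}$$

The next lemma realizes any history as a nearly optimal design, in the spirit of Kiefer and Wolfowitz (1960).

**Lemma 8.** The supremum of $\Gamma_T(A)/\Gamma_T(B)$, over all horizons and all environments with a nonzero context, equals $\kappa(A,B)$.

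*Proof.* The inequality $\Gamma_T(A)\le\kappa(A,B)\Gamma_T(B)$ is immediate.

Conversely, take a history $h$ with $T_0$ rounds, and discard its zero contexts. Form the features $\phi_t$ and the final matrix $V$ using $B$. Let $l_t=\phi_t^\top V^{-1}\phi_t>0$. For $\eta>0$ put $n_t=\lceil l_t/\eta\rceil$ and $T=\sum_tn_t$. Let $\mathcal X_a$ consist of $0$ and the segments from $0$ to $x_t/\sqrt{n_t}$ with $a_t=a$. For small $\eta$ these sets lie in the unit ball.

Repeating each round $(a_t,x_t/\sqrt{n_t})$ exactly $n_t$ times shows that $\Gamma_T(A)\ge\gamma_A(h)$.

Under $B$, every available feature $\phi$ has $\phi^\top V^{-1}\phi\le\eta$. Let $V'$ be the matrix of any $T$ available rounds. Concavity of $\log\det$ gives
$$\log\det V'\le\log\det V+\operatorname{tr}\big(V^{-1}(V'-V)\big)\le\gamma_B(h)+T\eta-\sum_tl_t\le\gamma_B(h)+T_0\eta .$$
So $\Gamma_T(B)\le\gamma_B(h)+T_0\eta$. Let $\eta\to0$. ∎

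### C.1 Proof of Theorem 3

Write $\Gamma=\Gamma_T(A)$.

*Upper bound.* Use Thompson sampling, with a fixed rule for ties. Condition on the past and on the current contexts and offsets. The mean reward of arm $a$ is then $m_a+\sigma_aZ_a$, where $\sigma_a\le1$ and each $Z_a$ is standard Gaussian.

The chosen arm $a_t$ has the same law as the best arm $a^*$, and it is conditionally independent of $f$. The conditional expected regret is therefore
$$\mathbb E[\sigma_{a^*}Z_{a^*}]\le\sqrt{\mathbb E\sigma_{a_t}^2\cdot\mathbb E\max_aZ_a^2}.$$
Since $\mathbb Ee^{Z_a^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max_aZ_a^2\le4\log(\sqrt2N)\le6\log N$.

For $\sigma^2\le1$ we have $\sigma^2\le2\log(1+\sigma^2)$. By (8), the variances of the chosen arms therefore sum to at most $2\Gamma$. Cauchy–Schwarz over the rounds gives the bound $\sqrt{12T\Gamma\log N}$.

*Lower bound.* Assume $\Gamma>0$ and take a history that attains it. Interpolate $V_t$ linearly between integer times, so that $\log\det V_t$ rises continuously from $0$ to $\Gamma$. Cut $[0,T]$ at the integers, and at the first times when this function reaches $j\Gamma/T$ for $1\le j<T$.

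This gives between $T$ and $2T$ pieces. Their increments $g_j$ are at most $\Gamma/T$ and sum to $\Gamma$. A piece of length $w$ inside round $t$ corresponds to the admissible round $(a_t,\sqrt w\,x_t)$. By (8), its posterior variance given observations of all earlier pieces is $e^{g_j}-1\ge g_j$.

Keep the $T$ pieces with the largest increments, in their original order. Their increments sum to at least $\Gamma/2$, so
$$\sum_{j\text{ kept}}\sqrt{g_j}\ \ge\ \frac{\Gamma/2}{\sqrt{\Gamma/T}}=\frac{\sqrt{T\Gamma}}2 .$$

The adversary presents one kept piece per round. The arm of the piece receives its context, with an offset that cancels its posterior mean. Every other arm receives context $0$ and offset $0$.

Whatever the agent pulls, its conditional expected reward is $0$. It has observed only a subset of the earlier pieces, so the presented arm has posterior variance $\sigma^2\ge g_j$. The best arm has conditional expected reward $\mathbb E\max(0,\sigma Z)=\sigma/\sqrt{2\pi}$. Summing over rounds, the expected regret is at least $\sqrt{T\Gamma/(8\pi)}$.

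*Ratio.* The two bounds differ by the factor $\sqrt{96\pi\log N}\le18\sqrt{\log N}$. So $R_T^*(A)/R_T^*(B)$ is within this factor of $\sqrt{\Gamma_T(A)/\Gamma_T(B)}$. Lemma 8 completes the proof. ∎
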